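# Limits of Joint Discretization for Discovering Functional Dependencies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To score the dependency of a discrete target on $m\ge2$ continuous variables, one looks for the grid with $l\ge3$ bins per axis that explains the largest fraction $F$ of the target's empirical entropy. In practice this search is replaced by heuristics. We show that, for fixed $m$, what can be guaranteed efficiently is essentially the $m$-th power of $F$. Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time algorithm guarantees more than $O((F\log(1/F))^m)$ for small constant $F$. This holds for the plug-in and for the reliable fraction of information. For the plug-in score we give a randomized algorithm that matches the bound up to a constant for $m\ge3$, and up to a factor $O((\log\log(1/F))^2)$ for $m=2$. We also give a near-linear-time algorithm that finds a grid of value $\Omega(F^m)$, and that recovers $F/2$ when allowed $O(F^{-(m-1)/m})$ times as many bins. Under the same assumptions, this number of bins is optimal up to a factor $O(\log(1/F))$.

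**KEYWORDS:** mutual information, functional dependency discovery, discretization, hardness of approximation

## 1 INTRODUCTION

Practitioners who explore a data collection want to know which variables determine a target, whatever the types of the variables and the form of the relationship. **Functional dependency discovery (FDD)** answers this question by scoring variable sets with mutual information [8, 9]. Mandros et al. [10] extend FDD to mixed-type data by letting the score choose the discretization.

Formally, given discrete variables $\mathcal D$, continuous variables $\mathcal C=\{C_1,\dots,C_m\}$, and a discrete target $Y$, their estimator maximizes the empirical mutual information over all grids $\pi$ with at most $l$ bins per axis. With the plug-in estimator, and after normalizing by the entropy, this is the **fraction of information**

$$F_l=\max_\pi\ \hat I_{\rm PL}(\mathcal D,\mathcal C_\pi;Y)/\hat H_{\rm PL}(Y)\ .$$

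For $m=1$, dynamic programming finds the optimum. For $m\ge2$, Mandros et al. discretize one variable after the other. This can return an arbitrarily small value when $F_l$ is arbitrarily close to 1 (Example 4.3). It is therefore natural to ask how far that step can be improved, by any efficient method and possibly with a larger budget of $L\ge l$ bins.

We make three contributions. First, we prove a lower bound. Under the Small-Set Expansion Hypothesis (SSEH), for fixed $m$ and small constant $f$, it is NP-hard to distinguish $F_l\ge f$ from $F_L=O((\frac Ll f\log\frac1f)^m)$. The proof transfers a gap theorem of Ghoshal and Lee [5] from hypergraphs to data (Sec. 3). Second, we show that the exponent $m$ is attained for every $L$. A deterministic $O(mn\log n)$-time algorithm on $n$ rows returns a grid with $L$ bins per axis and value at least

$$\min\Big\{\frac{F_l}{2},\ \Big(\frac{L\,F_l}{256\,m\,l}\Big)^m\Big\}\ ,$$

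for any discrete target and any discrete variables (Sec. 4). Third, for $L=l$ and fixed $m\ge3$, we show that the logarithmic factor of the lower bound is also attained, by a randomized polynomial-time algorithm. For $m=2$ a doubly logarithmic gap remains (Sec. 5). Notation is fixed in Sec. 2, and Sec. 6 to 8 cover earlier work, limitations, and conclusions.

## 2 PRELIMINARIES

The data have $n$ rows, $Y$ is not constant, and $\mathcal D$ may be empty. We assume $m\ge2$ and $3\le l\le L$. Logarithms are natural, $V(\cdot)$ denotes a domain, and $\lesssim$ hides factors that depend only on $m$. We count arithmetic operations and logarithms at unit cost.

Axis $i$ is the sorted list of distinct values of $C_i$, and an **interval** is a run of consecutive values. An **$l$-grid** $\pi$ partitions each axis into at most $l$ intervals, called bins. A product of intervals is a **box**, which we identify with the rows inside it. The boxes formed by bins are **cells**. The **value** $\hat F(\pi)$ is the ratio in the definition of $F_l$.

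For a set $S$ of rows, let $n_{S\mathbf d}$ and $n_{S\mathbf dy}$ be the empirical counts within $S$, let $\hat p$ be the empirical distribution of $Y$ on all rows, and put

$$w(S)=\frac1{n\hat H_{\rm PL}(Y)}\sum_{\mathbf d,y}n_{S\mathbf dy}\log\frac{n_{S\mathbf dy}}{n_{S\mathbf d}\,\hat p(y)}\ .$$

Then $\hat F(\pi)$ is the sum of $w$ over the cells. By the log-sum inequality, $w$ is nonnegative and **subadditive**: $w(S\cup S')\le w(S)+w(S')$ for disjoint $S,S'$. Since mutual information is at most entropy, $w$ sums to at most 1 over any family of disjoint sets.

An **$s$-selection** consists of at most $s$ disjoint intervals on each axis. Its value is the sum of $w$ over the boxes they form. Filling the gaps turns it into a $(2s+1)$-grid of at least the same value.

An **$m$-partite hypergraph** $H$ has parts $U_1,\dots,U_m$ and nonnegative weights on edges in $U_1\times\dots\times U_m$. The weight of a vertex is the total weight of its edges. Sets $R_i\subseteq U_i$ **span** the edges in $R_1\times\dots\times R_m$, and $\mathrm{den}_s(H)$ is the largest weight spanned by sets of size at most $s$. We view a grid as a hypergraph with bins as vertices and cells as edges, weighted by $w$.

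To **prune** a part with at most $N$ vertices is to keep its $s$ heaviest vertices. This retains at least a fraction $\min\{1,s/N\}$ of the total weight. Pruning the parts one after another gives

$$\mathrm{den}_{s'}(H)\le (s'/s)^m\,\mathrm{den}_s(H)\qquad(s'\ge s)\ .\tag{1}$$

Finally, the **reliable fraction of information** $\hat F_0$ subtracts from $\hat F$ its mean over all permutations of the target column [8]. For an $r\times c$ contingency table, the mean of the plug-in mutual information under permutations is at most $\log(1+(r-1)(c-1)/(n-1))$ [15]. Hence every $L$-grid satisfies

$$0\le \hat F(\pi)-\hat F_0(\pi)\le\frac{L^m\,|V(\mathcal D)|\,|V(Y)|}{(n-1)\hat H_{\rm PL}(Y)}\ .\tag{2}$$

## 3 HARDNESS OF JOINT DISCRETIZATION

In this section we encode hypergraphs as data and derive the lower bound. Each edge becomes a small parity pattern, which carries information only if it is cut along all $m$ axes.

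**Lemma 3.1.** *Let $H$ be an $m$-partite hypergraph with $M$ edges of weight $1/M$, where parallel edges are allowed. One can construct a dataset with $2^mM$ rows, no ties, $\mathcal D=\emptyset$, and a balanced binary target such that, for all $s$ and $L$,*

$$\mathrm{den}_s(H)\le F_{3s+1}\qquad\text{and}\qquad F_L\le\mathrm{den}_L(H)\ .$$

*Moreover, from any $L$-grid $\pi$ one can read off at most $L$ vertices per part that span weight at least $\hat F(\pi)$.*

*Proof.* Number the vertices of each part by integers. For each edge $(v_1,\dots,v_m)$ and each $\mathbf b\in\{0,1\}^m$, create a row with

$$C_i\in[2v_i+b_i,\ 2v_i+b_i+1)\ ,\qquad Y=b_1\oplus\dots\oplus b_m\ ,$$

choosing all values distinct. The target is balanced. So a set $S$ of rows with a common label has $w(S)=|S|/n$, and two rows with opposite labels have $w=0$.

Given $s$ vertices per part, cut the corresponding axis at $2v$, $2v+1$, and $2v+2$ for each chosen $v$. Every row of a spanned edge then lies in a cell that is a unit cube, and all rows in this cube have the same label. This proves the first inequality.

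Given an $L$-grid, let $R_i$ contain the vertices $v$ for which the values of $C_i$ in $[2v,2v+2)$ do not all lie in one bin. Each such vertex needs its own cut, so $|R_i|<L$. An edge that is not spanned has $v_i\notin R_i$ for some $i$. Flipping $b_i$ splits its rows into pairs with opposite labels in a common cell. Decompose every cell into these pairs and the single rows of spanned edges. By subadditivity, $\hat F(\pi)$ is at most the fraction of rows that belong to spanned edges, which is the spanned weight. □

Recall **SSEH** [12]: for every $\eta>0$ there is a $\delta>0$ for which the following two cases are NP-hard to distinguish in a regular graph. In the first, some set containing a fraction $\delta$ of the vertices has edge expansion at most $\eta$. In the second, all such sets have edge expansion at least $1-\eta$. We use SSEH only through the following result.

**Theorem 3.2** (Ghoshal and Lee [5, Thm. 1.3]). *Assume SSEH and let $m\ge2$. There are constants $a_m,b_m>0$ such that for every $\mu<2^{-m}$ it is NP-hard to distinguish, for a hypergraph of arity $m$ on $N$ vertices, between:*

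- *(yes) some $\mu N$ vertices induce at least a fraction $a_m\mu/\log(1/\mu)$ of the edges;*
- *(no) any $\mu N$ vertices induce at most a fraction $b_m\mu^m$ of the edges.*

We can now state the lower bound.

**Theorem 3.3.** *Assume SSEH and let $m\ge2$. There is a constant $K_m$ such that for every sufficiently small constant $f>0$ it is NP-hard to distinguish, given a dataset and a budget $l$, between:*

- *(yes) $F_l\ge f$;*
- *(no) $F_L\le K_m\big(\tfrac Ll\,f\log\tfrac1f\big)^m$ for all $L\ge l$.*

*This holds for data without ties, with $\mathcal D=\emptyset$ and a balanced binary target. It also holds if $F_l$ and $F_L$ denote the optima of the reliable score $\hat F_0$.*

*Proof.* Choose a rational $\mu$ between $(2/a_m)f\log(1/f)$ and twice this number. For small $f$ we have $f\le\mu<2^{-m}$, and so $a_m\mu/\log(1/\mu)\ge2f$.

Take an instance of Theorem 3.2 and put $s=\mu N$. We may assume $s\ge m$, since otherwise enumeration solves the instance. Form an $m$-partite hypergraph $H$ whose parts are copies of the vertex set, writing each edge as an $m$-tuple in any order. Apply Lemma 3.1 and set $l=3s+1$.

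In the yes case, $F_l\ge\mathrm{den}_s(H)\ge2f$. In the no case, let $s'=\lfloor s/m\rfloor\ge l/(8m)$. Any $s'$ vertices per part correspond to at most $s$ original vertices, so $\mathrm{den}_{s'}(H)\le b_m\mu^m$. By (1),

$$F_L\le\mathrm{den}_L(H)\le b_m\,(8m\mu L/l)^m\ ,$$

which is the claimed bound.

For the reliable score, repeat all edges the same polynomial number of times, until the right side of (2) for $l$-grids is at most $f$. This leaves $\mathrm{den}$ unchanged. The yes case then has a grid with $\hat F_0\ge f$, and the no case follows from $\hat F_0\le\hat F$. □

Theorem 3.3 limits every efficient method, under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Suppose a randomized polynomial-time algorithm uses $rl$ bins per axis and reaches value $v$ whenever $F_l\ge f$. Then $v\le K_m(rf\log(1/f))^m$. In particular, guaranteeing half of the optimum requires

$$r\gtrsim f^{-(m-1)/m}/\log(1/f)\ .\tag{3}$$

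## 4 JOINT DISCRETIZATION IN NEAR-LINEAR TIME

We now show that the exponents in Theorem 3.3 and in (3) are attained. The idea is to start from the finest grid and coarsen it repeatedly, merging bins according to the information they currently hold.

### 4.1 Optimization

Suppose the bins of an axis carry nonnegative masses that sum to $J$. To **merge** the axis with threshold $\theta$, scan it from left to right. Add the next bin to the current group if the mass of the group stays at most $\theta$, and start a new group otherwise. Then:

- **(M1)** a group of two or more bins has mass at most $\theta$;
- **(M2)** two consecutive groups have total mass more than $\theta$.

By (M2), for $J,\theta>0$ there are fewer than $2J/\theta+1$ groups. For $J=0$ there is one.

Let $\mathrm{val}_l(\pi)$ be the best value of an $l$-selection whose intervals are unions of bins of $\pi$. By subadditivity, $\mathrm{val}_l(\pi)\le\hat F(\pi)$. For the finest grid, $\mathrm{val}_l\ge F_l$.

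**Lemma 4.1.** *Let $\pi'$ result from merging every axis of $\pi$ with threshold $\theta$, where the mass of a bin is its weight in $\pi$. Then $\mathrm{val}_l(\pi')\ge\mathrm{val}_l(\pi)-2ml\theta$.*

*Proof.* Take an optimal selection for $\pi$, and shrink each interval to the union of the groups it contains. The removed part of an interval lies in at most two groups, which meet the interval without being contained in it. Such groups have at least two bins, so by (M1) each has mass at most $\theta$. Over all intervals and axes, these groups have mass at most $2ml\theta$.

If a box $B$ shrinks to $B^-$, subadditivity bounds $w(B)-w(B^-)$ by the total weight of the cells of $\pi$ in $B\setminus B^-$. Each such cell has a bin in one of the above groups. The boxes are disjoint, so no cell is counted twice. □

**Algorithm 1.** Given the data and a budget $L$, return an $L$-grid.

1. Let $k=\lfloor(L-1)/2\rfloor$, and let $T\ge0$ be the least integer with $k2^T\ge n$. Let $\pi_T$ be the finest grid.
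2. For $s=T,\dots,1$, compute the weights of $\pi_s$ and $J_s=\hat F(\pi_s)$. Obtain $\pi_{s-1}$ by merging every axis with threshold $\theta_s=4J_s/(k2^s)$.
3. For $s=T,\dots,0$, prune the axes of $\pi_s$ one after another to $k$ bins.
4. Return the best of these $k$-selections, completed to an $L$-grid.

**Theorem 4.2.** *Algorithm 1 returns an $L$-grid whose value $A$ satisfies, for every $l$,*

$$F_l\le A+128\,m\,\frac lL\,A^{1/m}\ ,\qquad\text{and hence}\qquad A\ge\min\Big\{\frac{F_l}2,\Big(\frac{LF_l}{256\,ml}\Big)^m\Big\}\ .$$

*It runs in time $O(mn\log n)$ once $\mathcal D$ and $Y$ are encoded as integers in $[n]$.*

*Proof.* By the choice of thresholds, $\pi_s$ has at most $k2^s$ bins per axis. Pruning therefore gives $A\ge2^{-sm}J_s$ for all $s$, where $J_0=\hat F(\pi_0)$. That is, $J_s\le\min\{1,A2^{sm}\}$. Applying Lemma 4.1 at every level,

$$F_l\le\mathrm{val}_l(\pi_0)+\sum_{s=1}^T2ml\theta_s\le A+\frac{8ml}k\sum_{s=1}^T\min\{2^{-s},\,A2^{s(m-1)}\}\ .$$

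The terms with $2^{-s}\le A^{1/m}$ sum to at most $2A^{1/m}$. For the other terms, $A2^{s(m-1)}\le A^{1/m}$, and these bounds grow with ratio $2^{m-1}\ge2$. So they also sum to at most $2A^{1/m}$. The inequality follows from $k\ge L/4$.

Each of the $O(\log n)$ levels takes time $O(mn)$, using radix sort to count the nonempty cells and linear-time selection to prune. □

Theorem 4.2 says that $L\ge256\,m\,l\,F_l^{-(m-1)/m}$ bins recover half of the optimum. For fixed $m$, this matches (3) up to a factor $O(\log(1/F_l))$. By contrast, discretizing one variable at a time admits no guarantee in terms of $F_l$.

**Example 4.3.** Let $m=2$ and $M\ge2$. Take $M$ copies of each row $(b_1,b_2,Y=b_1\oplus b_2)$ with $b_1,b_2\in\{0,1\}$. Add $2l$ decoy rows $(t+1,\,t+1,\,Y=t\bmod2)$ for $t\in[2l]$. Cutting both axes between 0 and 1 shows that $F_l\to1$ as $M\to\infty$.

Run the iterative scheme [10, Alg. 1] with the plug-in estimator and exact one-dimensional optimization. A set $S$ whose two label counts differ by at most 1 has $nw(S)\le1/|S|$, and $w(S)=0$ if the counts agree. Suppose the partition of the first variable separates 0 from 1. Removing this cut loses at most $1/(2Mn)$. Some bin contains a decoy together with another row, and this bin has $w\le1/(3n)$. Splitting off its last decoy gains at least $2/(3n)$, so the partition was not optimal.

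Thus 0 and 1 share a bin on the first axis. The $4M$ parity rows then pair up with opposite labels inside the cells, whatever happens on the second axis. The final value is at most $2l/n$, which tends to 0.

### 4.2 Statistical efficiency

The guarantee is stated for the plug-in score. Since $F_l$ is at least the optimal reliable score, it carries over to $\hat F_0$ with the additive loss (2). This loss vanishes in the well-sampled regime $n\hat H_{\rm PL}(Y)\gg L^m|V(\mathcal D)||V(Y)|$. The hard instances of Theorem 3.3 can be placed in the same regime, so the lower bound is not an effect of data sparsity.

## 5 MATCHING THE LOWER BOUND

For $L=l$, a factor $\log^m(1/F_l)$ separates Theorems 3.3 and 4.2. In this section we show that, for $m\ge3$, it is the lower bound that is tight.

**Theorem 5.1.** *Fix $m\ge2$. There are a constant $\kappa_m>0$ and a randomized polynomial-time algorithm that, if $F_l>0$, returns with probability at least $2/3$ an $l$-grid of value at least*

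$$\kappa_m\big(F_l\log(e/F_l)\big)^m\quad\text{for } m\ge3\ ,\qquad \kappa_2\Big(\frac{F_l\log(e/F_l)}{\log\log(e^e/F_l)}\Big)^2\quad\text{for } m=2\ .$$

By Pinsker's inequality, a positive $F_l$ is at least $n^{-5}$. By trying $O(\log n)$ powers of two, we may thus assume that we know a number $f$ with $F_l/32<f\le F_l/16$. Put

$$\lambda=\log(1/f)\ ,\qquad k=\lfloor(l-1)/2\rfloor\ge l/4\ ,\qquad\mu(j)=2^{j+1}f/m\ .$$

Let $T$ be the least integer with $\mu(T)\ge8$. Then $\mu(T)<16$ and $T+1\lesssim\lambda$. The first step is a converse to Lemma 3.1, with one hypergraph for each choice of scales.

**Lemma 5.2.** *One can compute in polynomial time families $U_{i,j}$ of disjoint intervals on axis $i$, for $0\le j\le T$, with the following properties. For $\mathbf j\in\{0,\dots,T\}^m$, let $H_{\mathbf j}$ have parts $U_{1,j_1},\dots,U_{m,j_m}$ and give each box $B$ weight $w(B)$. Then:*

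*(a) $H_{\mathbf j}$ has total weight at most 1. Its part $i$ has at most $32l/\mu(j_i)$ vertices, and any set of at most $4l$ of them has total weight at most $\mu(j_i)$.*

*(b) $\sum_{\mathbf j}\mathrm{den}_{4l}(H_{\mathbf j})\ge f/2$.*

*Proof.* Let the mass of an interval be the total weight of its values in the finest grid. These masses stay fixed throughout the proof. Put $\theta_j=\mu(j)/(8l)$. On axis $i$, let $P_{-1}$ be the finest partition, and obtain $P_j$ by merging $P_{j-1}$ with threshold $\theta_j$. For $j<T$, let $U_{i,j}$ contain the bins of $P_j$ of mass at most $2\theta_j$. Let $U_{i,T}=P_T$.

For (a), the boxes are disjoint, and $|P_j|\le16l/\mu(j)+1\le32l/\mu(j)$. By subadditivity, the weight of a vertex is at most its mass. So $4l$ vertices weigh at most $8l\theta_j=\mu(j)$ if $j<T$, and at most $1\le\mu(T)$ if $j=T$.

For (b), Lemma 4.1 gives an $l$-selection of value at least $F_l-2ml\theta_0\ge f/2$ whose intervals are unions of bins of $P_0$. Split each of its intervals $I$ into pieces. A piece of level $j$ is a bin of $P_j$ inside $I$ such that either $j=T$ or its parent in $P_{j+1}$ is not inside $I$.

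For $j<T$, the parent of a piece meets $I$ without being contained in it, and at most two bins of $P_{j+1}$ do so. Such a parent has mass at most $\theta_{j+1}=2\theta_j$ by (M1), so its children belong to $U_{i,j}$. By (M2) it has at most three children, of which at most two lie in $I$. Each axis therefore has at most $4l$ pieces of level $j$. The same holds at level $T$, since $|P_T|\le2l+1$.

By subadditivity, the value of the selection is at most the sum of $w$ over all products of pieces. The products with level vector $\mathbf j$ contribute at most $\mathrm{den}_{4l}(H_{\mathbf j})$. □

The second step concerns two axes only. It says that a set which is denser than its size suggests can be exploited, with a gain that grows faster than any fixed power of the excess density.

**Lemma 5.3.** *Let $H$ be bipartite with total weight at most 1, and let $\mu_1,\mu_2>0$. Suppose that $|U_i|\le32l/\mu_i$ and that any set of at most $4l$ vertices of $U_i$ has total weight at most $\mu_i$. Let $W=\mathrm{den}_{4l}(H)$. A randomized polynomial-time algorithm picks at most $k$ vertices per part such that, for every integer $q\ge1$, the expected spanned weight is at least*

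$$c_q\min\Big\{W\sqrt f,\ \ \mu_1\mu_2\Big(\frac{\lambda W}{\sqrt{\mu_1\mu_2}}\Big)^q\Big\}\ ,$$

*where $c_q>0$ depends only on $q$.*

The proof is in the Appendix.

*Proof of Theorem 5.1.* For each $\mathbf j$, put $W_{\mathbf j}=\mathrm{den}_{4l}(H_{\mathbf j})$ and $\mu_i=\mu(j_i)$, and order the axes so that $\mu_1\le\dots\le\mu_m$. Project $H_{\mathbf j}$ to its first two parts by summing weights. This preserves their vertex weights and does not decrease $\mathrm{den}_{4l}$. Apply Lemma 5.3 to the projection. Then prune each remaining part $i$ to $k$ vertices, which retains at least a fraction $\mu_i/128$.

Let $A$ be the expected value of the best of these $k$-selections. Since $\mu_i\gtrsim f$, for every $\mathbf j$ and for $q\in\{1,2m\}$ we have

$$A\gtrsim\min\Big\{W_{\mathbf j}\,f^{m-3/2},\ \ \mu_1\cdots\mu_m\Big(\frac{\lambda W_{\mathbf j}}{\sqrt{\mu_1\mu_2}}\Big)^q\Big\}\ .\tag{4}$$

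Write $A=\delta(f\lambda)^m$. Our goal is a lower bound on $\delta$, so we may assume $\delta\le1$. Write also

$$\mu_i=f\lambda\,2^{u_i}\ ,\qquad\alpha=\frac{u_1+u_2}2\ ,\qquad\beta=\frac{u_1+\dots+u_m}m\ .$$

By (4), either $W_{\mathbf j}/f\lesssim\delta\sqrt f\lambda^m$, or $W_{\mathbf j}/f\lesssim\delta^{1/q}2^{\alpha-m\beta/q}$ for both values of $q$. There are $O(\lambda^m)$ vectors $\mathbf j$, and $\sqrt f\lambda^{2m}\lesssim1$. Hence Lemma 5.2(b) gives

$$1\lesssim\delta+\sum_{\mathbf j}\min\big\{\delta\,2^{\alpha-m\beta},\ \delta^{1/(2m)}\,2^{\alpha-\beta/2}\big\}\ .\tag{5}$$

*Case $m\ge3$.* Let $d=\beta-\alpha\ge0$. The two exponents in (5) are $-d-(m-1)\beta$ and $-d+\beta/2$, so the smaller one is at most $-d-|\beta|/2$. Moreover,

$$md=\sum_{i\ge3}(u_i-\alpha)\ge u_m-\alpha\ge\frac{u_m-u_1}2\ ,$$

and therefore $\max_i|u_i|\le|\beta|+2md\le2m(d+|\beta|/2)$. Each term in (5) is thus at most $\delta^{1/(2m)}2^{-\max_i|u_i|/(2m)}$. Before sorting, the vectors $(u_i)$ are distinct points of a translate of $\mathbb Z^m$. So the sum is $O(\delta^{1/(2m)})$, and $\delta\gtrsim1$.

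*Case $m=2$.* Here $\alpha=\beta$ and $2^\beta=2^{s/2}/\lambda$, where $s=j_1+j_2$. With $s_0=\log_2(\delta\lambda^2)\le2\log_2\lambda$, the term in (5) equals

$$\sqrt\delta\,\min\{2^{-(s-s_0)/2},\,2^{(s-s_0)/4}\}\ .$$

At most $s+1$ vectors $\mathbf j$ have a given $s$. So the sum is $O(\sqrt\delta\log\lambda)$, and $\delta\gtrsim(\log\lambda)^{-2}$.

In both cases $A\ge n^{-O(1)}$. Values lie in $[0,1]$, so one run reaches $A/2$ with probability at least $A/2$, and polynomially many runs suffice. Finally, a $k$-selection extends to an $l$-grid, and $f\lambda\gtrsim F_l\log(e/F_l)$. □

The two reductions also show that an assumption about dense hypergraphs cannot be avoided. Call $\gamma\ge1$ **achievable for grids** if a randomized polynomial-time algorithm finds $l$-grids of value $\Omega(F_l^\gamma)$. Call it **achievable for hypergraphs** if such an algorithm finds, for $H$ as in Lemma 3.1, $s$ vertices per part that span weight $\Omega(\mathrm{den}_s(H)^\gamma)$.

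**Corollary 5.4.** *For fixed $m\ge2$, the achievable exponents for grids and for hypergraphs have the same infimum. Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, it equals $m$.*

*Proof.* Given an algorithm for grids, apply Lemma 3.1 with $l=3s+1$ and prune the resulting vertex sets to size $s$.

Conversely, by Lemma 5.2 and (1), some $H_{\mathbf j}$ has $\mathrm{den}_k\gtrsim f/\lambda^m$. It has at most $n$ edges of positive weight, so rounding the weights down to multiples of $n^{-8}$ has negligible effect. Its total weight is some $\omega\le1$. After normalizing, the algorithm for hypergraphs finds a selection of value $\gtrsim\omega(\mathrm{den}_k/\omega)^\gamma\ge\mathrm{den}_k^\gamma$. This is $\Omega(F_l^{\gamma+\epsilon})$ for every $\epsilon>0$.

The last claim follows from Theorems 3.3 and 4.2. □

## 6 RELATED WORK

The problem studied here is the one posed by Mandros et al. [10, Sec. 4], who give no approximation guarantee for it. Their earlier NP-hardness result [9] concerns the choice of a subset of discrete variables. For that task, Chen et al. [2] use densest subgraphs to show that mutual information is hard to approximate. In our setting the variables are given, and two of them already cause hardness.

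For discretization, separating two classes by the fewest axis-parallel lines is NP-hard [3] and fixed-parameter tractable [7]. Approximation algorithms are known for separating points [1], and bicriteria algorithms for minimizing the cost of array partitions [11]. These results concern the number of cuts or the remaining cost, and give no guarantee on the information gained when $F_l$ is small. Reshef et al. [13, 14] equipartition one axis and optimize the other, with additive error bounds as the partition becomes fine. Left-to-right merging is a standard device in this literature. Algorithm 1 differs in merging by information and in recomputing it at each level, which is what yields the exponent $(m-1)/m$. To our knowledge, no guarantee of the form in Theorems 4.2 and 5.1 was known for $m\ge2$.

The hypergraph gap in Theorem 3.2 is due to Ghoshal and Lee [5]. They also give an algorithm with ratio $\Omega(\mu^{m-1}\log(1/\mu))$ for choosing a fraction $\mu$ of the vertices. A grid has no single $\mu$, since each axis contributes a range of scales. Summing over these scales is why Lemma 5.3 must allow unequal parts and track all powers of $W$. Its relaxation is of the kind used by Feige and Seltser [4], and the idea of gaining a logarithm by Gaussian rounding is due to Kindler, Kolla, and Trevisan [6].

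## 7 DISCUSSION

The lower bound is conditional on SSEH, and Corollary 5.4 shows that removing the assumption would settle the corresponding exponent for dense hypergraphs. It is a worst-case statement with large $l$. For constant $l$ and $m$, enumeration takes polynomial time, so the bound does not contradict the good results reported for $l=5$ in [10]. We have not evaluated Algorithm 1 experimentally, and we have not optimized its constants.

Three gaps remain. For $m=2$, the bounds differ by a factor $(\log\log(1/F_l))^2$. For $L\gg l$, the number of bins is determined only up to a factor $\log(1/F_l)$. For the reliable score on sparse data, where (2) is large, the lower bound still applies but our algorithms carry no guarantee.

## 8 CONCLUSION

We asked how far joint discretization for FDD can be improved. For the plug-in score and a fixed number $m\ge3$ of continuous variables, the best polynomial-time guarantee at a small optimum $F$ is $\Theta((F\log(1/F))^m)$, assuming SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every fixed $m\ge2$, a near-linear-time algorithm attains the exponent $m$, together with the corresponding exponent $(m-1)/m$ for the number of additional bins.

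## APPENDIX

### Rounding proof (Lemma 5.3)

*Proof.* Assume $W>0$, and write $w_{uv}$ for the edge weights.

**Relaxation.** Assign a vector $a_v$ to every vertex and put $x_v=\|a_v\|^2$. Maximize $\sum_{u\in U_1,v\in U_2}w_{uv}\langle a_u,a_v\rangle$ subject to

$$0\le\langle a_u,a_v\rangle\le x_v\le1\ ,\qquad\sum_{t\in U_i}x_t\le4l\ ,\qquad\sum_{t\in U_i}\langle a_v,a_t\rangle\le4l\,x_v$$

for all vertices $u,v$ and $i=1,2$. The indicators of $4l$ vertices per part are feasible. So semidefinite programming finds, in polynomial time, a feasible solution of value at least $W/2$. Define

$$y_v=x_v+\mu_i\ \ (v\in U_i)\ ,\qquad\rho_{uv}=\frac{\langle a_u,a_v\rangle}{\sqrt{y_uy_v}}\in[0,1]\ .$$

The bound on $|U_i|$ gives $\sum_{v\in U_i}y_v\le36l$.

**Rounding.** Let $\tau=f^{1/4}$, $p_v=\min\{\tau,y_v\}$, and $\sigma^2=\lambda/16$, so that $e^{2\sigma^2}=\tau^{-1/2}$. Draw a standard Gaussian vector $g$ and put

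$$\xi_v=\exp\Big(\frac{\sigma\langle g,a_v\rangle}{\sqrt{y_v}}-\frac{\sigma^2\rho_{vv}}2\Big)\ ,\qquad Z_i=\sum_{t\in U_i}p_t\xi_t\ .$$

From each part $U_i$, draw $k$ vertices independently with probabilities $p_t\xi_t/Z_i$.

**Probability of spanning an edge.** Fix $u\in U_1$ and $v\in U_2$. The Gaussian moment generating function gives $\mathbb E[\xi_u\xi_v]=e^{\sigma^2\rho_{uv}}$. Let $\tilde{\mathbb E}$ be the expectation under the law of $g$ reweighted by $\xi_u\xi_v/\mathbb E[\xi_u\xi_v]$. For every vertex $t$, including $u$ and $v$,

$$\tilde{\mathbb E}\,\xi_t=e^{\sigma^2(\rho_{ut}+\rho_{vt})}\le1+\tau^{-1/2}\,\frac{\rho_{ut}+\rho_{vt}}2\ ,$$

by convexity of the exponential. Since $p_t\le\sqrt{\tau y_t}$, the last constraint of the relaxation yields

$$\sum_{t\in U_i}p_t\rho_{ut}\le\sqrt{\frac\tau{y_u}}\sum_{t\in U_i}\langle a_u,a_t\rangle\le4l\sqrt\tau\,\frac{x_u}{\sqrt{y_u}}\le4l\sqrt\tau\ ,$$

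and likewise for $v$. Hence $\tilde{\mathbb E}Z_i\le36l+4l=40l$. Also $\tilde{\mathbb E}[p_u\xi_u]\le\tau e^{2\sigma^2}\le1$, and likewise for $v$. By Markov's inequality, the event

$$\mathcal E=\{Z_1,Z_2\le320l\ \text{ and }\ p_u\xi_u,\,p_v\xi_v\le8\}$$

has reweighted probability at least $1/2$.

Given $g\in\mathcal E$, and using $k\ge l/4$, vertex $u$ is drawn with probability at least $1-\exp(-p_u\xi_u/1280)\ge p_u\xi_u/2560$. The same holds independently for $v$. Therefore, for an absolute constant $c>0$,

$$\Pr[u\text{ and }v\text{ are drawn}]\ge2560^{-2}\,p_up_v\,\mathbb E[\xi_u\xi_v\mathbf 1_{\mathcal E}]\ge c\,p_up_v\,e^{\sigma^2\rho_{uv}}\ .\tag{6}$$

**Summing over edges.** The numbers $x_u$, $u\in U_1$, lie in $[0,1]$ and sum to at most $4l$. So $\sum_{u,v}w_{uv}x_u$ is at most the weight of the $4l$ heaviest vertices of $U_1$, which is at most $\mu_1$. As the total weight is at most 1, we get $\sum w_{uv}y_u\le2\mu_1$, and similarly $\sum w_{uv}y_v\le2\mu_2$. By Cauchy–Schwarz,

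$$\sum_{u,v}w_{uv}\sqrt{y_uy_v}\le2\sqrt{\mu_1\mu_2}\ .$$

Call an edge good if $\rho_{uv}\ge\rho_0$, where $\rho_0=W/(8\sqrt{\mu_1\mu_2})$. The other edges contribute at most $2\rho_0\sqrt{\mu_1\mu_2}=W/4$ to the objective, so the good edges contribute at least $W/4$.

Consider a good edge and put $z=\langle a_u,a_v\rangle\le\min\{1,y_u,y_v\}$. If $p_u=\tau$ or $p_v=\tau$, then

$$p_up_v\ge\tau\min\{\tau,z\}\ge z\sqrt f\ .$$

Otherwise $p_u=y_u\ge\mu_1$ and $p_v=y_v\ge\mu_2$. Using $e^x\ge x^q/q!$ and $\rho_{uv}\sqrt{y_uy_v}=z$, we obtain

$$p_up_v\,e^{\sigma^2\rho_{uv}}\ge\frac{y_uy_v\,(\sigma^2\rho_{uv})^q}{q!}\ge z\,\sqrt{\mu_1\mu_2}\ \frac{\sigma^{2q}\rho_0^{\,q-1}}{q!}\ .$$

Multiplying (6) by $w_{uv}$ and summing over the good edges, the expected spanned weight is at least

$$c\,\min\Big\{\frac{W\sqrt f}4,\ \ \frac{2\mu_1\mu_2\,(\sigma^2\rho_0)^q}{q!}\Big\}\ .$$

Since $\sigma^2\rho_0=\lambda W/(128\sqrt{\mu_1\mu_2})$, this is the claimed bound. □
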